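# A direct convergence proof for multiobjective implicit filtering with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocchi, Liuzzi, Papini and Sciandrone proved that, for continuously differentiable objectives on a compact box, every limit point of their multiobjective implicit filtering algorithm is Pareto stationary. We give a shorter proof, for the same algorithm and under the same assumptions. When the stencil size $h$ is small, either the approximated stationarity measure is already of the order of the gradient error, or the linesearch accepts every step up to $\sqrt h$. This yields one explicit inequality at the points returned by the inner loop, and the theorem follows by letting $h\to0$. If the gradients are also Lipschitz continuous, the inequality bounds the stationarity measure at these points by $O(\sqrt h)$.

**Keywords:** Multiobjective optimization, derivative-free methods, implicit filtering, Pareto stationarity

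**AMS subject classification:** 90C29, 90C56, 65K05

## 1 Introduction

When a design is assessed by simulation, there are often several competing criteria and no derivatives for any of them. A basic model of this situation is

$$
\min_{x\in\mathcal F}\ F(x)=(f_1(x),\dots,f_m(x))^\top,\qquad 
\mathcal F=\{x\in\mathbb R^n:\ l_j\le x_j\le u_j,\ j=1,\dots,n\}, \tag{1}
$$

where $l_j<u_j$ are real numbers. We assume throughout that each $f_i:\mathbb R^n\to\mathbb R$ is continuously differentiable, although the algorithm uses only its values.

For a single objective, implicit filtering [5, 6] runs a finite-difference gradient method and shrinks the difference increment whenever progress stalls. Cocchi, Liuzzi, Papini and Sciandrone [2] combined this strategy with the multiobjective steepest descent method of Fliege and Svaiter [3]. Their main result [2, Theorem 1] says that the resulting algorithm, MOIF, has limit points and that all of them are Pareto stationary.

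The proof in [2], which is the only one known to us, is asymptotic. It is prepared by three lemmas on termination, a lemma based on external results about feasible directions, and two propositions on the limits of approximated gradients and of minimax values. The iterations are then split according to the test that ends the inner loop. One of these cases is handled by contradiction and is split again according to the outcome of the linesearch. A further subsequence fixes an objective and makes the search directions converge.

Our aim is to replace this analysis by a short termination argument and one estimate at a single point. The estimate involves no sequences, and its proof needs only the mean value theorem. No result from the literature on optimization is used.

The ingredients have precedents. Termination by sufficient decrease, and the use of the mean value theorem on difference quotients and trial steps, are already in [2]. Bounding a stationarity measure by the sampling stepsize is a classical device in direct search and implicit filtering [6, 7]. The closest instances we know concern linesearches with expansion: [1] treats one objective with bounds, and [8] treats several objectives without constraints. Both study other algorithms and assume Lipschitz gradients. Obtaining a lower bound on the step from the acceptance of all short steps is also standard; see [4] for the multiobjective case. A comparison of exact and approximate minimax values through the gradient error appears in [2, Appendix] and in [9]. What we add is the observation that working at the scale $\sqrt h$ handles the tests of MOIF together, with no Lipschitz assumption.

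Section 2 recalls Pareto stationarity, and Section 3 describes the algorithm. The whole proof is in Section 4. Section 5 closes with some comments.

We end this section with notation. For $a,b\in\mathbb R^m$, we follow [2] and write $a\le b$ when $a_i\le b_i$ for all $i$ and $a\ne b$. The proofs are unchanged if the condition $a\neq b$ is dropped. The coordinate vectors are $e_1,\dots,e_n$, the vector of ones is $\mathbf 1$, and $\partial_j$ is the $j$-th partial derivative. We use the norm $\|x\|=\sum_j|x_j|$, for which $\mathcal F$ has diameter $D=\sum_j(u_j-l_j)$.

## 2 Preliminaries on multiobjective optimization

A feasible point is stationary when no feasible direction decreases all the objectives to first order.

**Definition 1 (Pareto stationarity)** A point $x\in\mathcal F$ is Pareto stationary for Problem (1) if

$$
\max_{i=1,\dots,m}\nabla f_i(x)^\top(y-x)\ge0\qquad\text{for all } y\in\mathcal F .
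$$

The violation of this condition is usually measured by $|\theta(x)|$, where

$$
\theta(x)=\min_{y\in\mathcal F}\ \max_{i=1,\dots,m}\nabla f_i(x)^\top(y-x)\le 0 .
$$

We work directly with Definition 1 and need $\theta(x)$ only to state a rate in Remark 3.

## 3 Implicit filtering for multiobjective optimization

All the definitions and procedures in this section come from [2]. For $x\in\mathcal F$ and $h>0$, the *stencil* is $S(x,h)=\{x\pm he_j:\ j=1,\dots,n\}$.

**Definition 2 (Approximated gradient)** Suppose that, for each $j$, at least one of $x\pm he_j$ is feasible. The vector $\nabla_hf_i(x)$ has $j$-th component

$$
\begin{cases}
\dfrac{f_i(x+he_j)-f_i(x-he_j)}{2h} & \text{if both points are feasible},\\[2mm]
\dfrac{f_i(x+he_j)-f_i(x)}{h} & \text{if only } x+he_j \text{ is feasible},\\[2mm]
\dfrac{f_i(x)-f_i(x-he_j)}{h} & \text{if only } x-he_j \text{ is feasible}.
\end{cases}
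$$

With these vectors, set

$$
\theta(x,h)=\min_{y\in\mathcal F}\ \max_{i=1,\dots,m}\nabla_hf_i(x)^\top(y-x), \tag{2}
$$

and let $v(x,h)=y(x,h)-x$, where $y(x,h)$ is any minimizer in (2). Since $y=x$ is allowed in (2), the quantities $\theta=\theta(x,h)$ and $v=v(x,h)$ satisfy

$$
\theta\le0,\qquad x+v\in\mathcal F,\qquad \nabla_hf_i(x)^\top v\le\theta\quad (i=1,\dots,m). \tag{3}
$$

The method has an outer loop that reduces $h$, an inner loop that works with $h$ fixed, and a linesearch.

**Algorithm 1** MOIF

> Data: $x_0\in\mathcal F$, $h_0>0$, $\gamma,\delta,\tau\in(0,1)$.
>
> For $k=0,1,\dots$, set $x_{k+1}=\mathtt{imstepMulti}(x_k,h_k,\tau,\gamma)$ and $h_{k+1}=\delta h_k$.

**Algorithm 2** $\mathtt{imstepMulti}(x,h,\tau,\gamma)$

> 1. While some $y\in S(x,h)\cap\mathcal F$ satisfies $F(y)\le F(x)-\gamma h\mathbf 1$, replace $x$ by any such $y$.
> 2. If, for some $j$, both points $x\pm he_j$ are infeasible, return $x$.
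> 3. Compute $\theta=\theta(x,h)$ and $v=v(x,h)$. If $\theta\ge-\tau h$, return $x$.
> 4. Compute $\alpha=\mathtt{Goldstein}(x,v,h,\theta,\gamma)$. If $\alpha|\theta|\le\tau h$, return $x$.
> 5. Replace $x$ by $x+\alpha v$ and go to Step 1.

In the linesearch, we call a step $t>0$ *acceptable* if

$$
x+tv\in\mathcal F\qquad\text{and}\qquad F(x+tv)\le F(x)+\gamma t\theta\,\mathbf 1 .
$$

**Algorithm 3** $\mathtt{Goldstein}(x,v,h,\theta,\gamma)$

> 1. If $h$ is not acceptable, return $\alpha=0$.
> 2. Set $\alpha=h$. While $2\alpha$ is acceptable, replace $\alpha$ by $2\alpha$.
> 3. Return $\alpha$.

**Remark 1** The listing in [2] has a separate exit for the case $S(x,h)\cap\mathcal F=\emptyset$. In that case Step 1 above stops and Step 2 returns the same point, so the two listings generate the same iterates.

## 4 Convergence analysis

We first check that the iterates exist.

**Lemma 1** *For any feasible starting point and any $h>0$, Algorithm 2 terminates and returns a point of $\mathcal F$.*

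**Proof.** The current point always stays in $\mathcal F$, where $f_1$ is bounded. The linesearch is called only with $\theta<0$, and an acceptable step $t$ lowers $f_1$ by at least $\gamma t|\theta|$. Hence the acceptable steps are bounded and the doubling stops. An update of $x$ lowers $f_1$ by at least $\gamma h$ in Step 1, and by at least $\gamma\alpha|\theta|>\gamma\tau h$ in Step 5. Hence there are finitely many updates. $\square$

One quantity will control both the finite-difference error and the linearization error:

$$
\eta(h)=D\cdot\max\big\{|\partial_jf_i(a)-\partial_jf_i(b)|:\ a,b\in\mathcal F,\ \|a-b\|\le h+D\sqrt h,\ \ i\le m,\ j\le n\big\}.
$$

The partial derivatives are uniformly continuous on $\mathcal F$, so $\eta(h)\to0$ as $h\to0$.

**Proposition 1** *Let $0<h\le1$ and $2h\le\min_j(u_j-l_j)$. If Algorithm 2, run with stencil size $h$ from a feasible point, returns $x$, then*

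$$
\max_{i=1,\dots,m}\nabla f_i(x)^\top(y-x)\ \ge\ -2\tau\sqrt h-\frac{2\eta(h)}{1-\gamma}\qquad\text{for all } y\in\mathcal F. \tag{4}
$$

**Proof.** Every side of the box has length at least $2h$, so for each $j$ one of $x\pm he_j$ is feasible. Thus $x$ is returned in Step 3 or Step 4. Let $\theta$ and $v$ be the quantities computed at $x$, and write $\eta=\eta(h)$.

By the mean value theorem, the $j$-th component of $\nabla_hf_i(x)$ is the value of $\partial_jf_i$ at a feasible point within distance $h$ of $x$. The definition of $\eta$ therefore gives, for every $i$,

$$
\big|\big(\nabla f_i(z)-\nabla_hf_i(x)\big)^\top(y-x)\big|\le\eta
\qquad\text{whenever } y,z\in\mathcal F,\ \ \|z-x\|\le D\sqrt h. \tag{5}
$$

By (5) with $z=x$ and by (2), the left side of (4) is at least $-|\theta|-\eta$. This proves (4) if $(1-\gamma)|\theta|\le\eta$. We may thus assume that $\eta<(1-\gamma)|\theta|$, and it suffices to show that $|\theta|\le2\tau\sqrt h$.

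Let $0<t\le\sqrt h$. Since $t\le1$, the segment from $x$ to $x+tv$ is feasible, and its length is at most $D\sqrt h$. For each $i$, the mean value theorem gives a point $z$ on this segment for which, by (5) and (3),

$$
f_i(x+tv)-f_i(x)=t\,\nabla f_i(z)^\top v\le t(\theta+\eta)<\gamma t\theta .
$$

So every step in $(0,\sqrt h\,]$ is acceptable. The linesearch, if called, therefore accepts $h$ and cannot stop until $2\alpha>\sqrt h$. Consequently, each of the exit tests $|\theta|\le\tau h$ and $\alpha|\theta|\le\tau h$ implies $|\theta|\le2\tau\sqrt h$. $\square$

The main theorem of [2] is the limiting form of (4).

**Theorem 1** *Let the objectives of Problem (1) be continuously differentiable. For any $x_0\in\mathcal F$, $h_0>0$ and $\gamma,\delta,\tau\in(0,1)$, MOIF generates an infinite sequence $\{x_k\}$. This sequence has limit points, and all of them are Pareto stationary for Problem (1).*

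**Proof.** By Lemma 1 the sequence is infinite and lies in the compact set $\mathcal F$, so it has limit points and they are feasible. Let $\bar x$ be one of them and fix $y\in\mathcal F$. Since $h_k=\delta^kh_0\to0$, inequality (4) holds with $x=x_{k+1}$ and $h=h_k$ for all large $k$, and its right side tends to zero. Taking the limit along indices for which $x_{k+1}\to\bar x$ gives $\max_i\nabla f_i(\bar x)^\top(y-\bar x)\ge0$. $\square$

This completes the proof. The two remarks below are complements to it.

**Remark 2** The exit tests of iteration $k$ hold at the pair $(x_{k+1},h_k)$, which is the pair used above. The proof in [2] writes them at $(x_k,h_k)$. The shift of index does not affect the set of limit points.

**Remark 3** Suppose in addition that $|\partial_jf_i(a)-\partial_jf_i(b)|\le L\|a-b\|$ on $\mathcal F$ for all $i,j$. Then $\eta(h)\le LD(1+D)\sqrt h$ for $h\le1$. As soon as $h_k$ meets the hypotheses of Proposition 1, we get

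$$
|\theta(x_{k+1})|\le\Big(2\tau+\frac{2LD(1+D)}{1-\gamma}\Big)\sqrt{h_k}.
$$

For a single call of Algorithm 2 from an arbitrary feasible point, the order $\sqrt h$ cannot be improved. Take $\mathcal F=[-1,1]$ and $f_1(x)=f_2(x)=x^2/2$. Start at $x=\sqrt{\tau h/2}$, with $h$ so small that $x<\gamma$ and $x+h\le1$. Step 1 makes no move, since $f_i(x\pm h)-f_i(x)>-xh>-\gamma h$. The central difference is exact, so $v=-(1+x)$ and $\theta=\theta(x)=-x(1+x)$. An acceptable step $t$ lowers $f_1$, which forces $t|v|\le2x$ and hence $t|\theta|\le2x^2=\tau h$. The call therefore returns $x$, and $|\theta(x)|\ge\sqrt{\tau h/2}$.

## 5 Concluding remarks

We have derived the convergence theorem of [2], under its original assumptions, from inequality (4). The scale $\sqrt h$ serves two purposes. It tends to zero, so the gradients are nearly constant over the steps considered. It is also much larger than $h$, so a step of that size can pass the test $\alpha|\theta|\le\tau h$ only if $|\theta|$ is small.

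Because the proof shows that short steps are accepted by all objectives, it never examines a rejected step. This removes the need to separate zero from positive steps, to select the objective responsible for a rejection, or to take limits of directions and minimax values.

As in [2], the theorem concerns the algorithm that maintains a single point. We make no claim about the variant that approximates the whole Pareto front, or about nonsmooth or noisy objectives.
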